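\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{Tr}
\begin{document}
\title{Sharp Regret Rates for Kernel Multi-Armed Bandits\\ with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-armed bandits with covariates whose mean rewards lie in a reproducing kernel Hilbert space. The assumptions are those of Arya and Sriperumbudur: eigenvalue decay of order $\alpha$, a source condition of order $\gamma$, and noise with only a finite variance. We also allow a margin condition with any exponent $\nu\ge0$. We determine the minimax regret exponent, which has four regimes. An elimination algorithm that does not know the covariate distribution matches our lower bound up to a constant factor, except on one boundary between regimes, where logarithmic factors remain. We also determine the worst-case regret of the kernel $\epsilon$-greedy algorithm under its best tuning. Without a margin condition it is of exact order $T^{(2\theta+2)/(3\theta+2)}$, where $\theta=(1+2\gamma)\alpha$. This is always below $T^{4/5}$, whereas the earlier bound for the same algorithm is always above $T^{4/5}$.
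\end{abstract}
\noindent\textbf{MSC 2010 subject classification:} Primary: 62L10; Secondary: 62G08, 62C20.\\
\textbf{Keywords and phrases:} Contextual bandits, minimax regret, source condition, margin condition, $\epsilon$-greedy, arm elimination, kernel ridge regression

\section{Introduction}
A physician who assigns treatments to arriving patients sees the outcome of the chosen treatment only, and the best treatment depends on the patient. The multi-armed bandit with covariates (MABC) models such decisions. In each of $T$ rounds a covariate is drawn, one of $L$ arms is pulled, and a noisy reward is observed. An algorithm is judged by its regret, the reward it loses against a rule that knows the mean reward function of every arm.

\citet{AS} studied this problem for mean rewards in a reproducing kernel Hilbert space (RKHS). They assume that the eigenvalues of the covariance operator $\Sigma$ are $O(j^{-\alpha})$, that the mean rewards lie in the range of $\Sigma^\gamma$, and that the noise has a finite variance. Their main result (Theorem 3 there) bounds the regret of an $\epsilon$-greedy algorithm built on inverse probability weighted kernel ridge (IPWKR) regression. With optimized exploration, the bound is of order
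\begin{equation}\label{eq:old}
T^{\,1-\gamma\alpha/(3\gamma\alpha+\alpha+1)} .
\end{equation}
They treat a margin condition only for two arms and a finite-dimensional RKHS. In this paper we ask how small the regret can be in their model, both for their algorithm and for any algorithm, and we answer with matching upper and lower bounds.

\subsection{Contributions}
Let $\theta=(1+2\gamma)\alpha$, and let $\nu\ge 0$ be the margin exponent, with $\nu=0$ meaning no margin condition.
\begin{itemize}
\item Theorems~\ref{thm:upper} and~\ref{thm:lower} are our main result. They show that the minimax regret is of order $T^\xi$, with $\xi$ given in Table~\ref{tab}, for all $\alpha>1$, $0\le\gamma\le\frac12$ and $\nu\ge0$. The two bounds differ by a constant factor, apart from a logarithmic gap on one boundary between regimes, which requires $\nu\ge2$. For $\nu=0$ we have $\xi=(\theta+2)/(2\theta+2)$. The algorithm needs neither $\Sigma$ nor any noise moment beyond the second.
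\item Theorem~\ref{thm:greedy} improves \eqref{eq:old} to $T^{(2\theta+2)/(3\theta+2)}$ for the kernel $\epsilon$-greedy algorithm itself. It also shows that no other exploration or regularization sequence does better. The theorem extends to infinite-dimensional spaces with a margin condition, for every $\nu\le1$ and for part of the range $\nu>1$.
\end{itemize}
For example, take $\alpha=2$ and $\gamma=\frac12$. Then \eqref{eq:old} is $T^{5/6}$, the true rate of kernel $\epsilon$-greedy is $T^{5/7}$, and the minimax rate is $T^{3/5}$. With $\nu=1$ the last two exponents become $7/11$ and $5/11$.

\subsection{Related work}
For H\"older rewards and regular covariate densities, minimax rates under a margin condition are due to \citet{RZ}, \citet{PR} and \citet{HKM}. These works estimate rewards locally in the covariate space. The assumptions here give no control of densities or eigenfunctions, and so offer no such localization.

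For kernel models with finitely many arms, \citet{Valko} bound the regret through an effective dimension. Under polynomial eigenvalue decay this gives the exponent $(\alpha+1)/(2\alpha)$, which \citet{NOV} extend to adversarial losses. \citet{FR} and \citet{SX} reduce contextual bandits to regression. For bounded rewards and a known function class with metric entropy of order $u^{-2/\theta}$ at scale $u$, these reductions give $T^{(\theta+2)/(2\theta+2)}$ up to logarithms. So our exponent at $\nu=0$ is the one their theory predicts. What we add in that case is the exact order, for heavy-tailed noise and a class that depends on the unknown $\Sigma$. \citet{HS} find the minimax regret, up to logarithms, of reinforcement learning with Sobolev kernels and bounded rewards, without a margin condition.

A margin does not help for general function classes \citep[Section 4]{FR}, and gap-dependent bounds involve further complexity measures \citep{FRSX}. We know of no earlier minimax rate for $\nu>0$ under eigenvalue decay and a source condition.

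Guarantees for $\epsilon$-greedy rules appear in \citet{Chen} for linear models and in \citet{Dann} for reinforcement learning. \citet{ABS} use the IPWKR estimator in single-index models. Our upper bound for $\epsilon$-greedy starts from the prediction-norm analysis of \citet{CD} and the comparison inequalities of \citet{AT}.

Our elimination algorithm borrows several ideas. Covariate-dependent elimination comes from \citet{PR}, and confidence levels that avoid a $\log T$ go back to \citet{AB}. Majority votes over blocks are the median-of-means device, used for bandits by \citet{BCL}. Under-regularized ridge regression on blocks is from \citet{ZDW}, and kernels transformed through the spectrum of unlabeled data are studied by \citet{Zhai}. We bound the ridge estimator by the exchangeability argument of \citet{MR}. Our test along a sequence of regularization levels is related to the method of \citet{Lepski}, although its purpose is to save samples and not to adapt. The minimax lower bound interpolates between the hypercube construction of \citet{RZ} and a hidden-context construction as in \citet{FR}.

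\subsection{Organization}
Section~\ref{sec:setup} states the model and Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:est} bounds their estimation errors and Section~\ref{sec:regret} gives the regret bounds. Section~\ref{sec:disc} lists what remains open. The proofs are collected in Section~\ref{sec:proofs}.

\section{Background and problem setup}\label{sec:setup}
\subsection{Notations}
Let $k$ be a continuous kernel on a separable topological space $\mathcal X$, with RKHS $\cH$ and $\sup_xk(x,x)\le\kappa$. Put $\phi(x)=k(\cdot,x)$. We write $\|\cdot\|$ for the norm of $\cH$ and for the operator norm, $\|\cdot\|_2$ for the norm of $L^2(P_X)$, and $\preceq$ for the order of self-adjoint operators. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $L,\kappa$ and the parameters $\sigma,\bar C,\alpha,B,\gamma,C_0,\nu$ below, and on any exponents declared to be fixed.

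\subsection{Problem setup}
The arms are $\cA=\{1,\dots,L\}$ with $L\ge2$, and the horizon is $T\ge2$. Let $\cF_t$ be the history up to round $t$. In round $t$ a covariate $X_t\sim P_X$ is drawn independently of $\cF_{t-1}$. The algorithm sees $X_t$, pulls an arm $\hat a_t$, and observes $y_t=f_{\hat a_t}(X_t)+e_t$. Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $\Sigma=\E[\phi(X_1)\otimes\phi(X_1)]$. The gap of arm $i$ is $\Delta_i(x)=\max_jf_j(x)-f_i(x)$. We assume the following.
\begin{itemize}
\item[(A1)] Given $(\cF_{t-1},X_t,\hat a_t)$, the law of $e_t$ depends only on $(X_t,\hat a_t)$. It has mean zero and variance at most $\sigma^2$.
\item[(A2)] $\eta_j\le\bar Cj^{-\alpha}$ for all $j$, where $\alpha>1$.
\item[(A3)] $f_i=\Sigma^\gamma h_i$ with $\|h_i\|\le B$ for all $i$, where $0\le\gamma\le\frac12$ and $\Sigma^0=I$.
\item[(A4)] $P_X\{x:0<\Delta_i(x)\le u\text{ for some }i\}\le C_0u^\nu$ for all $u>0$, where $\nu\ge0$ and $C_0\ge1$.
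\end{itemize}
Here $\sigma,\bar C,B>0$. Conditions (A1)--(A3) cover the setting of \citet{AS}, with $\gamma$ the smallest of their arm-wise exponents. Condition (A4) is void for $\nu=0$, and it is their margin condition for $\nu=1$ and $L=2$. Let $\cP$ be the class of all problems, including the choice of kernel, that satisfy these conditions with the given constants. In $\cP$ we have $\sup_x|f_i(x)|\le F:=\kappa^{\gamma+1/2}B$.

\begin{definition}
The cumulative regret is $R_T=\sum_{t=1}^T\Delta_{\hat a_t}(X_t)$.
\end{definition}

Throughout, $\beta=2\gamma\alpha$ and $\theta=\alpha+\beta$. Table~\ref{tab} splits the parameters into four regimes and defines a number $z>0$ in each. Put
\[
\chi=2+\beta+\max\{\alpha-1,\ \nu z/2\},\qquad \xi=\frac{2+z}{2\chi}.
\]
The maximum equals $\alpha-1$ in regimes I and III, and it equals $\nu z/2$ in regimes II--IV.

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.7}
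\begin{tabular}{clcc}
\hline
Regime & Condition & $z$ & $\xi$\\ \hline
I & $\nu(1+\beta)\le2(\alpha-1)$ & $\frac{2\theta}{2+\nu}$ & $\frac{2+\nu+\theta}{(2+\nu)(1+\theta)}$\\
II & not I, \ $\nu\le2+\beta$ & $1+\beta$ & $\frac{3+\beta}{4+2\beta+\nu(1+\beta)}$\\
III & not I, \ $\nu>2+\beta$, \ $\nu\beta\le2(\alpha-1)$ & $\frac{2(\alpha-1)}{\nu}$ & $\frac{\nu+\alpha-1}{\nu(1+\theta)}$\\
IV & $\nu>2+\beta$, \ $\nu\beta>2(\alpha-1)$ & $\beta$ & $\frac{2+\beta}{4+2\beta+\nu\beta}$\\ \hline
\end{tabular}
\caption{The four regimes and the minimax regret exponent $\xi$.}\label{tab}
\end{table}

We also define
\begin{equation}\label{eq:scales}
N=T^{1/\chi},\quad \delta_*=N^{-z/2},\quad R_*=N/\delta_*=T^\xi,\quad n_*=R_*\delta_*^{-1-\nu},\quad \lambda_*=N/T .
\end{equation}
In the hardest problems there are about $N$ relevant directions and the small gaps have size about $\delta_*$. Substitution gives
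\begin{equation}\label{eq:id}
\begin{aligned}
&n_*=T\ \text{ in I, II};&&\qquad \lambda_*^{-1/\theta}=N\ \text{ in I, III};\\
&n_*\lambda_*=1\ \text{ in IV};&&\qquad \delta_*^\nu/\lambda_*=N^{1+\beta}\ \text{ and }\ n_*/T=N^{z-1-\beta}\ \text{ in II--IV}.
\end{aligned}
\end{equation}
In regimes II--IV we have $\beta\le z\le1+\beta$.

\section{Algorithms \& estimators}\label{sec:alg}
\subsection{Kernel $\epsilon$-greedy algorithm}
We recall the algorithm of \citet{AS}. It uses deterministic exploration probabilities $\epsilon_t\in(0,\frac{L-1}L]$ and regularization parameters $\lambda_{i,t}>0$, and it starts from $\hat f_{i,0}=0$. In round $t$, the greedy arm $A_t$ maximizes $\hat f_{i,t-1}(X_t)$ over $i$. It is pulled with probability $1-\epsilon_t$, and each other arm with probability $\epsilon_t/(L-1)$. The IPWKR estimator of arm $i$ is then
\begin{equation}\label{eq:ipw}
\hat f_{i,t}=\Big(\frac1t\sum_{s\le t}w_{s}\,\phi(X_s)\otimes\phi(X_s)+\lambda_{i,t}I\Big)^{-1}\frac1t\sum_{s\le t}w_{s}y_s\phi(X_s),
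\qquad w_{s}=\frac{\one\{\hat a_s=i\}}{\Pb(\hat a_s=i\mid\cF_{s-1},X_s)} .
\end{equation}
As in their analysis, \eqref{eq:ipw} is used for every arm in every round, and there is no initialization period.

\subsection{Kernel elimination algorithm}\label{sec:elim}
The second algorithm runs in phases indexed by $\cN=\{2^p\lceil R_*\rceil:p=0,1,\dots\}\cap[1,T)$. Phase $n\in\cN$ consists of rounds $n+1,\dots,\min\{2n,T\}$. During this phase each covariate $x$ has a nonempty set $\cA_n(x)$ of active arms, determined by $\cF_n$.

\paragraph{Block estimator.} The source condition refers to $\Sigma$, but each arm is sampled on only a part of $\mathcal X$. We therefore move the source condition into the kernel, using all past covariates. Put
\[
\hat\Sigma_n=\frac1n\sum_{s\le n}\phi(X_s)\otimes\phi(X_s),\qquad \mu_n=n^{-\alpha/\theta},\qquad G_n=(\hat\Sigma_n+\mu_nI)^{2\gamma}.
\]
For an ordered pair of distinct arms $(i,j)$, let $g=f_j-f_i$ and $S=\{x:i,j\in\cA_n(x)\}$, and define
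\[
\psi(x)=\one_S(x)\,G_n^{1/2}\phi(x),\qquad Z_s=|\cA_n(X_s)|\,\big(\one\{\hat a_s=j\}-\one\{\hat a_s=i\}\big)\,y_s .
\]
Given a block $\mathcal B$ of $m\ge0$ rounds of phase $n$ and a number $\lambda>0$, put $\rho=\max\{1,(m+1)\lambda\}$ and
\begin{equation}\label{eq:block}
\begin{gathered}
M=\rho I+\sum_{s\in\mathcal B}\psi(X_s)\otimes\psi(X_s),\\
\hat g(x)=\Big\langle\psi(x),M^{-1}\sum_{s\in\mathcal B}Z_s\psi(X_s)\Big\rangle,\qquad v(x)=\langle\psi(x),M^{-1}\psi(x)\rangle .
\end{gathered}
\end{equation}

\paragraph{Parameters.} Let $K=\lceil\nu\rceil+2$ and $V=2L(F^2+\sigma^2)+8B^2$. The gap scales are $\cD=\{2^{-p}F:p=0,\dots,\lfloor\log_2T\rfloor\}$. For $n\in\cN$ and $\delta\in\cD$ define
\begin{equation}\label{eq:levels}
r=2+\Big|\log_2\frac n{n_*}\Big|+\Big|\log_2\frac\delta{\delta_*}\Big|,\qquad
\lambda_\ell=\frac{R_*\delta}{Tr^4}\min\big\{2^\ell,\sqrt{T/n}\big\},\quad \ell=0,1,\dots
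\end{equation}
Let $\bar\ell$ be the least integer $\ell\ge0$ with $2^\ell\lambda_0\ge\delta^{2+\nu}$. The dependence of $r,\lambda_\ell,\bar\ell$ on $(n,\delta)$ is suppressed.

\begin{enumerate}
\item \textbf{Initialize.} Pull arbitrary arms in the first $\lceil R_*\rceil$ rounds. In the first phase all arms are active everywhere.
\item \textbf{Sample.} In round $t$ of phase $n$, draw $\hat a_t$ uniformly from $\cA_n(X_t)$. If $2n<T$, carry out steps 3 and 4 at the end of the phase.
\item \textbf{Vote.} For each $\delta\in\cD$ and each level $\ell=0,\dots,\bar\ell$, form $2K(\ell+1)$ disjoint blocks of $\lfloor n/(2K(\ell+1))\rfloor$ consecutive rounds of the phase. For each block and each pair $(i,j)$, compute \eqref{eq:block} with $\lambda=\lambda_\ell$. The block \emph{votes} at $x$ if $\hat g(x)\ge\delta$ and $16Vv(x)\le\delta^2$. Arm $j$ \emph{beats} arm $i$ at $(x,n,\delta)$ if, at every level, more than half of the blocks vote.
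\item \textbf{Eliminate.} Start from $\cA_n(x)$. While some remaining arm is beaten by another remaining arm at $(x,n,\delta)$ for some $\delta$, remove the first such arm. The arms that are left form $\cA_{2n}(x)$.
\end{enumerate}
The levels are what remove the logarithms. A single test with polynomially small error probability would cost a factor $\log T$ in samples. Here higher levels demand more confidence but regularize more, so they need fewer samples. Level $0$ has only constant confidence. However, a level is decisive only at covariates where the next level is badly biased, and these have small probability.

\subsection{Implementation}
Let $\mathbf K_n$ be the Gram matrix of $X_1,\dots,X_n$ and let $\bar k(x)=(k(X_s,x))_{s\le n}$. The features $G_n^{1/2}\phi$ have the kernel
\[
k_n(x,x')=\mu_n^{2\gamma}k(x,x')+\tfrac1n\bar k(x)^\top\varphi(\mathbf K_n/n)\bar k(x'),\qquad \varphi(u)=\frac{(u+\mu_n)^{2\gamma}-\mu_n^{2\gamma}}u,
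\]
with $\varphi$ extended continuously to $0$. Let $\mathbf K$, $\mathbf k(x)$ and $\mathbf Z$ be the $k_n$-Gram matrix, the kernel vector and the responses of the rounds in $\mathcal B$ with $X_s\in S$. For $x\in S$,
\[
\hat g(x)=\mathbf k(x)^\top(\mathbf K+\rho I)^{-1}\mathbf Z,\qquad \rho\,v(x)=k_n(x,x)-\mathbf k(x)^\top(\mathbf K+\rho I)^{-1}\mathbf k(x).
\]
Active sets are needed only at observed covariates, so the running time is polynomial in $T$.

\section{Estimation error: Convergence rates}\label{sec:est}
The bound \eqref{eq:old} rests on the RKHS norm of the estimation error. The regret depends only on the error at a fresh covariate, which is much smaller.

\begin{theorem}\label{thm:ipw}
Suppose (A1)--(A3) hold and $\{\epsilon_s\}_s$ is non-increasing. Fix $\zeta\in(0,1)$ and $a>0$. Let $n=Lt\epsilon_t/(L-1)\ge1$ and $\lambda_{i,t}=\lambda=n^{-\zeta}$. There is an event $\mathcal E\in\cF_t$ with $\Pb(\mathcal E^c)\lesssim n^{-a}$ such that, for every arm $i$,
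\begin{equation}\label{eq:l2}
\E\big[\one_{\mathcal E}\|\hat f_{i,t}-f_i\|_2^2\big]\lesssim\lambda^{1+2\gamma}+\lambda^{-1/\alpha}/n .
\end{equation}
Moreover, there is an $\cF_t$-measurable function $\Xi_i$ with
\begin{equation}\label{eq:split}
\sup_x\E\,\Xi_i(x)^2\lesssim(n\lambda)^{-1},\qquad
\E\big[\one_{\mathcal E}\|\hat f_{i,t}-f_i-\Xi_i\|_2^2\big]\lesssim\lambda^{1+2\gamma}+(n\lambda)^{-3/2}.
\end{equation}
\end{theorem}

For the block estimator we need the variance on a set of small probability $w$. It is governed by the local effective dimension
\[
\Gamma(w,\lambda)=\min\big\{\lambda^{-1/\theta},\ (w/\lambda)^{1/(1+\beta)}\big\},
\]
which is concave and non-decreasing in $w$, and non-increasing in $\lambda$. We write $\E_n$ and $\Pb_n$ for expectation and probability given $\cF_n$.

\begin{theorem}\label{thm:block}
Suppose (A1)--(A3) hold. For each $n\in\cN$ there is an event $\cG_n\in\cF_n$ with $\Pb(\cG_n^c)\lesssim T^{-2}$ on which the following holds for every pair $(i,j)$, every block size $0\le m\le n$ and every $\lambda>0$.
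\begin{itemize}
\item[(i)] There is an $\cF_n$-measurable function $q\ge0$ with $\int q\,dP_X\lesssim\lambda$ such that
\[
\E_n\big[\one_H(\hat g(x)-g(x))^2\big]\le V\,\E_n[\one_Hv(x)]+q(x)
\]
for all $x\in S$ and all events $H$ determined by $\cF_n$ and the covariates of the block.
\item[(ii)] For every $\cF_n$-measurable set $U\subseteq\mathcal X$,
\[
\int_U\E_nv(x)\,dP_X(x)\lesssim\frac{\Gamma(P_X(U),\lambda\vee n^{-1})}{m+1}.
\]
\end{itemize}
\end{theorem}

\section{Regret analysis}\label{sec:regret}
In both lower bounds, ``$C_0$ large enough'' means larger than a constant that depends on the other parameters of $\cP$. For $\nu=0$ this is no restriction.

\subsection{Regret of kernel $\epsilon$-greedy}
Define
\[
\omega=\max\Big\{\frac\theta{(1+\theta)(2+\nu)},\ \frac{1+2\gamma}{4+4\gamma+\nu}\Big\},\qquad\varrho=(1+\nu)\omega .
\]
The first term attains the maximum exactly in regime I.

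\begin{theorem}\label{thm:greedy}
Suppose that $\nu\le1$ or that regime I holds.
\begin{itemize}
\item[(i)] Let $n_t=t^{1/(1+\varrho)}$, $\epsilon_t=\frac{(L-1)n_t}{Lt}$ and $\lambda_{i,t}=n_t^{-\omega(2+\nu)/(1+2\gamma)}$. Then kernel $\epsilon$-greedy satisfies
\[
\sup_{\cP}\E R_T\lesssim T^{1/(1+\varrho)},
\]
with an additional factor $\log T$ if $\nu=1$ and regime I fails.
\item[(ii)] Let $C_0$ and $T$ be large enough. For every choice of $\{\epsilon_t\}_t$, and every choice of $\lambda_{i,t}>0$, which may depend on the data, kernel $\epsilon$-greedy satisfies
\[
\sup_{\cP}\E R_T\gtrsim T^{1/(1+\varrho)}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\nu=0$ the exponent is $\frac{2\theta+2}{2\theta+2+\beta+\alpha}$, while the exponent in \eqref{eq:old} is $\frac{2\theta+2}{2\theta+2+\beta}$. The first is always below $\frac45$. The second is always above $\frac45$ and tends to $1$ as $\gamma\to0$. The bound \eqref{eq:old} holds at a prescribed confidence level. By Markov's inequality, our bounds in expectation hold with the same power of $T$ at every fixed confidence level.
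\end{remark}

\subsection{Minimax regret}
\begin{theorem}\label{thm:upper}
The kernel elimination algorithm satisfies
\[
\sup_{\cP}\E R_T\lesssim T^\xi,
\]
except when regime II holds with $\nu=2+\beta$. In that case the bound is $T^\xi\log^8T$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $C_0$ be large enough. Every algorithm satisfies $\sup_{\cP}\E R_T\gtrsim T^\xi$. This holds already for the linear kernel on a ball of $\ell^2$, with Gaussian noise and with $P_X$ known.
\end{theorem}

\begin{remark}
In regime I the regret is set by the eigenvalue decay, and $\xi=1-\varrho$. Since $1-\varrho<1/(1+\varrho)$, kernel $\epsilon$-greedy loses a power of $T$ however it is tuned. In regime II the covariates with small gaps are so rare that the bound $k(x,x)\le\kappa$ limits the number of directions they can carry. In regimes III and IV the hardest problems hide a few favorable directions among many unfavorable ones.
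\end{remark}

\begin{remark}
The margin condition of \citet{AS} has $\nu=1$, which always falls in regime I or II. The minimax regret under it is therefore of exact order $T^\xi$ with
\[
\xi=\min\Big\{\frac{3+\theta}{3+3\theta},\ \frac{3+\beta}{5+3\beta}\Big\}.
\]
This is $o(\sqrt T)$ when $\theta>3$ or $\beta>1$, although $\cH$ may be infinite-dimensional.
\end{remark}

\section{Discussion}\label{sec:disc}
We have found the minimax regret exponent of the kernel MABC problem for all values of $\alpha,\gamma,\nu$ in the model, and the cost of $\epsilon$-greedy exploration in a large part of that range. Three gaps remain. The logarithmic factor in Theorem~\ref{thm:upper} at $\nu=2+\beta$ and the one in Theorem~\ref{thm:greedy} at $\nu=1$ are not matched by lower bounds. We have also not determined the rate of $\epsilon$-greedy for $\nu>1$ outside regime I.

Both algorithms are tuned with knowledge of $\alpha,\gamma,\nu$. The elimination algorithm also uses $B$, $\sigma$ and $T$, and restarting it at powers of two removes the need to know $T$. We have treated $L$ as a constant. Finally, the lower bounds concern the class $\cP$ as a whole, and a particular kernel or covariate distribution may allow smaller regret.

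\section{Proofs}\label{sec:proofs}
Write $\Sigma_\lambda=\Sigma+\lambda I$, and let $\Pi_J$ be the projection onto the first $J$ eigenvectors of $\Sigma$ (with $\Pi_J=I$ if $J\ge\dim\cH$). Comparing sums with integrals in (A2) gives
\begin{equation}\label{eq:tail}
\E\|(I-\Pi_J)\phi(X_1)\|^2=\sum_{j>J}\eta_j\lesssim(J+1)^{1-\alpha},\qquad \tr(\Sigma_\lambda^{-1}\Sigma)\lesssim\min\{\lambda^{-1/\alpha},\lambda^{-1}\}.
\end{equation}
We use two published facts. The L\"owner--Heinz inequality says that $0\preceq A\preceq A'$ implies $A^p\preceq A'^p$ for $0\le p\le1$. The matrix Freedman inequality \citep[Theorem 1.2]{Tropp} applies to a sum $Y$ of self-adjoint $J\times J$ martingale differences. If each difference and the predictable quadratic variation have norm at most $b$, then $\Pb(\|Y\|\ge u)\le2J\exp\{-u^2/(2b+2bu/3)\}$.

The following lemma serves both estimators.

\begin{lemma}\label{lem:cov}
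Fix $\zeta\in(0,1)$ and $a>0$, and let $n\ge1$ and $\lambda=n^{-\zeta}$. Let $w_s\in[0,Lt/n]$, $s\le t$, be $\cF_s$-measurable with $\E[w_s\mid\cF_{s-1},X_s]=1$. Put
\[
D=\Sigma_\lambda^{-1/2}\Big(\frac1t\sum_{s\le t}w_s\,\phi(X_s)\otimes\phi(X_s)-\Sigma\Big)\Sigma_\lambda^{-1/2}.
\]
Then $\Pb\big(\|D\|>\frac12(n\lambda)^{-1/4}\big)\lesssim n^{-a}$.
\end{lemma}
\begin{proof}
Let $Y_s=t^{-1}w_s\,\Sigma_\lambda^{-1/2}\phi(X_s)\otimes\Sigma_\lambda^{-1/2}\phi(X_s)$, so that $D=\sum_s(Y_s-\E[Y_s\mid\cF_{s-1}])$. Put $b=L\kappa/(n\lambda)$, $u=\frac14(n\lambda)^{-1/4}$, $J=\lceil n^{2(a+2)/(\alpha-1)}\rceil$ and $\Pi=\Pi_J$.

We have $0\preceq\Pi Y_s\Pi\preceq bI$, hence $(\Pi Y_s\Pi)^2\preceq b\,\Pi Y_s\Pi$. Also $\E[Y_s\mid\cF_{s-1}]\preceq I/t$. The matrix Freedman inequality gives, for a constant $c>0$,
\[
\Pb(\|\Pi D\Pi\|\ge u)\le2J\exp(-c\,n^{(1-\zeta)/2})\lesssim n^{-a}.
\]
Next, $\|D-\Pi D\Pi\|\le2\|(I-\Pi)D\|$, and by \eqref{eq:tail},
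\[
\E\|(I-\Pi)D\|\le2\sum_s\E\|(I-\Pi)Y_s\|\le\frac{2\sqrt\kappa}\lambda\,\E\|(I-\Pi)\phi(X_1)\|\lesssim n^{-a-1}.
\]
Since $1/u\le4n$, Markov's inequality gives $\Pb(\|D-\Pi D\Pi\|\ge u)\lesssim n^{-a}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ipw}}
In each round $s\le t$, every arm is pulled with probability at least $\epsilon_t/(L-1)$. So the weights in \eqref{eq:ipw} satisfy the conditions of Lemma~\ref{lem:cov}. Let $\mathcal E$ be the event that $\|D\|\le\frac12(n\lambda)^{-1/4}$ for all $L$ arms. Note that $n\lambda\ge1$.

Fix an arm $i$, and write $f=f_i$ and $f_\lambda=\Sigma_\lambda^{-1}\Sigma f$. By (A3),
\[
\|f-f_\lambda\|_2^2=\|\lambda\Sigma^{\gamma+1/2}\Sigma_\lambda^{-1}h_i\|^2\le B^2\lambda^{1+2\gamma},\qquad\sup_x|f(x)-f_\lambda(x)|\le F.
\]
Let $W_s=w_s(y_s-f_\lambda(X_s))\Sigma_\lambda^{-1/2}\phi(X_s)$. Its mean given $\cF_{s-1}$ is $\Sigma_\lambda^{-1/2}\Sigma(f-f_\lambda)=\lambda\Sigma_\lambda^{-1/2}f_\lambda$. With $W=\frac1t\sum_s(W_s-\E[W_s\mid\cF_{s-1}])$, definition \eqref{eq:ipw} therefore gives
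\[
\hat f_{i,t}-f_\lambda=\Sigma_\lambda^{-1/2}(I+D)^{-1}W .
\]
We have $\E[w_s^2(y_s-f_\lambda(X_s))^2\mid\cF_{s-1},X_s]\le(\sigma^2+F^2)Lt/n$. Martingale differences are orthogonal, so
\begin{equation}\label{eq:W}
\E\langle u,W\rangle^2\lesssim n^{-1}\langle u,\Sigma_\lambda^{-1}\Sigma u\rangle\quad(u\in\cH),\qquad \E\|W\|^2\lesssim n^{-1}\min\{\lambda^{-1/\alpha},\lambda^{-1}\}.
\end{equation}
For every $u\in\cH$ we have $\|\Sigma_\lambda^{-1/2}u\|_2\le\|u\|$. On $\mathcal E$ this gives $\|\hat f_{i,t}-f_\lambda\|_2\le2\|W\|$, and \eqref{eq:l2} follows.

Take $\Xi_i=\Sigma_\lambda^{-1/2}W$. The first part of \eqref{eq:split} is \eqref{eq:W} with $u=\Sigma_\lambda^{-1/2}\phi(x)$. On $\mathcal E$,
\[
\|\hat f_{i,t}-f_\lambda-\Xi_i\|_2\le2\|D\|\,\|W\|\le(n\lambda)^{-1/4}\|W\|,
\]
which gives the second part. \qed

\subsection{Proof of Theorem~\ref{thm:block}}
Let $\cG_n$ be the event
\begin{equation}\label{eq:G}
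\tfrac12\Sigma^{2\gamma}\preceq G_n\preceq\tfrac32(\Sigma+\mu_nI)^{2\gamma}.
\end{equation}
It always holds if $\gamma=0$. If $\gamma>0$, apply Lemma~\ref{lem:cov} with $t=n$, $w_s=1$, $\zeta=\alpha/\theta$ and $a=2/\xi$, and recall that $n\ge T^\xi$. With probability $1-O(T^{-2})$ we get $\frac12\Sigma_{\mu_n}\preceq\hat\Sigma_n+\mu_nI\preceq\frac32\Sigma_{\mu_n}$. The L\"owner--Heinz inequality then gives \eqref{eq:G}.

Condition on $\cF_n$ and assume $\cG_n$. The rounds of the phase are now i.i.d. Put $\vartheta=G_n^{-1/2}g$. By \eqref{eq:G}, $\|G_n^{-1/2}\Sigma^\gamma\|^2\le2$, so $\|\vartheta\|^2\le8B^2$. Also $\|\psi(x)\|^2\le\kappa':=\kappa(\kappa+1)$. For $x\in S$,
\[
\E_n[Z_s\mid X_s=x]=g(x)=\langle\vartheta,\psi(x)\rangle,\qquad\E_n[Z_s^2\mid X_s=x]\le2L(F^2+\sigma^2).
\]

(i) Given the covariates of the block, $\hat g(x)-g(x)$ has variance at most $2L(F^2+\sigma^2)v(x)$. Its mean is $-b(x)$, where $b(x)=\rho\langle\psi(x),M^{-1}\vartheta\rangle$. If $\rho=1$, the Cauchy--Schwarz inequality gives $b(x)^2\le8B^2v(x)$, and we take $q=0$.

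Otherwise $\rho=(m+1)\lambda$, and we take $q(x)=\E_nb(x)^2$. Let $X\sim P_X$ be an independent covariate and $M_+=M+\psi(X)\otimes\psi(X)$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
M^{-1}\psi(X)=(1+v(X))\,M_+^{-1}\psi(X),\qquad v(X)\le\kappa'.
\end{equation}
The operator $M_+$ is a symmetric function of $m+1$ i.i.d.\ covariates. Averaging over them, as in \citet{MR}, gives
\[
\int q\,dP_X\le\frac{(1+\kappa')^2\rho^2}{m+1}\,\E_n\langle\vartheta,M_+^{-1}(M_+-\rho I)M_+^{-1}\vartheta\rangle\le(1+\kappa')^2\lambda\|\vartheta\|^2\lesssim\lambda .
\]

(ii) We may assume $w=P_X(U)>0$. Replacing $\psi$ by $\one_U\psi$ decreases $M$, and so increases $v$ on $U$. Let $C$ be the sum of $\one_U\,\psi\otimes\psi$ over the $m+1$ covariates. Using \eqref{eq:SM} for the features $\one_U\psi$ and averaging as before,
\[
\int_U\E_nv\,dP_X\le\frac{1+\kappa'}{m+1}\,\E_n\tr[C(C+\rho I)^{-1}].
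\]
Put $\bar\lambda=\rho/(m+1)\ge\frac12(\lambda\vee n^{-1})$, $\Gamma=\Gamma(w,\bar\lambda)$ and $J=\lfloor\Gamma\rfloor$. Let $\Pi'$ be the projection onto the range of $G_n^{1/2}\Pi_J$, which has rank at most $J$. The eigenvalues of $C$ after the $J$ largest sum to at most $\tr[(I-\Pi')C]$. Moreover, $\|(I-\Pi')\psi\|\le\|G_n^{1/2}(I-\Pi_J)\phi\|$. By \eqref{eq:G} and \eqref{eq:tail},
\begin{align*}
\E_n\tr[C(C+\rho I)^{-1}]&\le J+\bar\lambda^{-1}\int_U\|G_n^{1/2}(I-\Pi_J)\phi\|^2dP_X\\
&\lesssim J+\bar\lambda^{-1}(\eta_{J+1}+\mu_n)^{2\gamma}\min\{w,(J+1)^{1-\alpha}\}.
\end{align*}
Now $J+1>\Gamma$ and $\mu_n\lesssim\bar\lambda^{\alpha/\theta}\le\Gamma^{-\alpha}$. So the last term is $\lesssim\bar\lambda^{-1}\min\{w\Gamma^{-\beta},\Gamma^{1-\theta}\}$. This is at most $\Gamma$, whichever term attains the minimum that defines $\Gamma$. Finally, $\Gamma\lesssim\Gamma(w,\lambda\vee n^{-1})$. \qed

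\subsection{Proof of Theorem~\ref{thm:greedy}}
(i) Fix $t$, and put $n=n_t$, $\lambda=\lambda_{i,t}$ and $\delta=n^{-\omega}$, so that $\lambda^{1+2\gamma}=\delta^{2+\nu}$. Apply Theorem~\ref{thm:ipw} with $a=\varrho$.

In regime I we have $\zeta=\alpha/(1+\theta)$ and $\lambda^{-1/\alpha}/n=\delta^{2+\nu}$. There we use \eqref{eq:l2} and replace $\Xi_i$ by $0$. Outside regime I we have $\zeta=(2+\nu)/(4+4\gamma+\nu)$, $(n\lambda)^{-1}=\delta^2$ and $\nu\le1$, and we use \eqref{eq:split}. In both cases the functions $E_1=\max_i|\hat f_{i,t}-f_i-\Xi_i|$ and $E_2=\max_i|\Xi_i|$ satisfy
\[
\E[\one_{\mathcal E}\|E_1\|_2^2]\lesssim\delta^{2+\nu},\qquad\sup_x\E E_2(x)^2\lesssim\delta^2 .
\]
Let $\Delta$ be the gap of the greedy arm at $X=X_{t+1}$. Then $\Delta\le2E_1(X)+2E_2(X)$, so $\Delta\le4\max\{E_1(X),E_2(X)\}$. Hence
\[
\Delta\le2F\one_{\mathcal E^c}+\delta\,\one\{0<\Delta\le\delta\}+\frac{16\,\one_{\mathcal E}E_1(X)^2}\delta+\sum_i\frac{16E_2(X)^2}{\Delta_i(X)}\one\{\Delta_i(X)>\delta\}.
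\]
The first three terms have expectation $\lesssim\delta^{1+\nu}=n^{-\varrho}$. The last term vanishes in regime I. Otherwise, by (A4), its expectation is $\lesssim\delta^2\sum_{p\ge0:\,2^p\delta\le2F}(2^p\delta)^{\nu-1}$. This is $\lesssim\delta^{1+\nu}$ if $\nu<1$, and $\lesssim\delta^2\log T$ if $\nu=1$. Exploration in round $t+1$ costs at most $2F\epsilon_{t+1}\lesssim n^{-\varrho}$. Summing $n_t^{-\varrho}=t^{-\varrho/(1+\varrho)}$ over $t<T$ proves (i).

(ii) Use the linear kernel on $\{x\in\ell^2:\|x\|^2\le\kappa\}$, with orthonormal basis $\be_0,\be_1,\dots$. Put $s_0^2=\min\{\kappa/2,5^{-\alpha}\bar C\}$ and $\bar n=T^{1/(1+\varrho)}$.

Suppose first that $\sum_{t\le T}\epsilon_t\ge\bar n$. Take $X_t=s_0\be_0$ for all $t$. Let arm $1$ have a small constant mean $c>0$ there, and let the other arms have mean $0$. This problem is in $\cP$ if $C_0\ge c^{-\nu}$. Whichever arm is greedy, an arm other than $1$ is pulled with probability at least $\epsilon_t$. So $\E R_T\ge c\bar n$.

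Suppose now that $\sum_{t\le T}\epsilon_t<\bar n$. Put
\[
\delta_0=\bar n^{-\omega},\quad w=\delta_0^\nu,\quad N_0=\bar n\delta_0^{2+\nu},\quad\eta=\delta_0^{(2+\nu)/(1+2\gamma)},\quad b^2=\eta N_0/w,\quad J=\lceil N_0\rceil .
\]
In the range of the theorem $\omega(2+\nu)\le1$, so $N_0\ge1$. The two terms in the definition of $\omega$ give $\eta\le N_0^{-\alpha}$ and $b\le1$, respectively. Let the covariate equal $x_j=s_0b\,\be_j$ with probability $w/J$ for each $j=1,\dots,J$, and let it equal $0$ otherwise. Then $\Sigma$ has $J$ equal nonzero eigenvalues, which lie in $[s_0^2\eta/2,s_0^2\eta]$. So (A2) holds.

Let $\delta=c\delta_0$. In the span of $\be_1,\dots,\be_J$, define $f_1(x_j)=2\delta$ and $f_i(x_j)=\delta$ for all $j$ and all $i\ne1$. Then $\|\Sigma^{-\gamma}f_i\|^2\lesssim w\delta^2\eta^{-1-2\gamma}=c^2$. So (A3) holds for a small constant $c\le\sigma/6$, and (A4) holds if $C_0\ge c^{-\nu}$.

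Let $Q_u$ be the law that gives the value $\sigma^2/u$ (a \emph{jump}) with probability $u^2/(\sigma^2+u^2)$, and the value $-u$ otherwise. It has mean $0$ and variance $\sigma^2$. Give arm $1$ the noise law $Q_{3\delta}$ and the other arms the noise law $Q_\delta$.

The points $x_j$ are orthogonal. Hence $\hat f_{i,t}(x_j)$ is a combination, with positive coefficients, of the rewards of arm $i$ observed at $x_j$. For $i\ne1$ these rewards are nonnegative. For arm $1$ they equal $-\delta$ before the round $\tau_j$ of its first jump at $x_j$. So up to and including round $\tau_j$, every pull of arm $1$ at $x_j$ after the first is non-greedy. The expected number of pulls of arm $1$ at $x_j$ in rounds $t\le\tau_j\wedge T$ is therefore at most $1+\bar nw/J\le2\delta_0^{-2}$.

Each such pull is a jump with conditional probability at most $9\delta^2/\sigma^2$. Thus $\Pb(\tau_j\le T)\le18c^2/\sigma^2\le\frac12$. The expected number of visits to $x_j$ in rounds $t\le\tau_j\wedge T$ is then at least $Tw/(2J)$. For large $T$ we have $Tw/J\ge(T/\bar n)\delta_0^{-2}/2\ge8\delta_0^{-2}$. Therefore
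\[
\E R_T\ge J\delta\Big(\frac{Tw}{2J}-2\delta_0^{-2}\Big)\ge\frac{Tw\delta}4=\frac{c\,\bar n}4 .\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\Lambda_n(x)=\min_{i\in\cA_n(x)}\Delta_i(x)$ be the gap of the best active arm. It is non-decreasing in $n$. Let $\Lambda(x)$ be its value in the last phase. For $\delta\in\cD$ define
\begin{gather*}
U_n=\{x:\Lambda_n(x)\le2\delta,\ \text{and }4\delta<\Delta_i(x)\le8\delta\text{ for some }i\in\cA_n(x)\},\\
\pi_n=\E P_X(U_n),\qquad u_n=u_n(\delta)=n\delta\pi_n/R_* .
\end{gather*}
Then $U_{2n}\subseteq U_n$, so $u_{2n}\le2u_n$. If an active arm has a gap larger than $8F/T$ at $x$, this gap lies in $(4\delta,8\delta]$ for some $\delta\in\cD$. Then either $x\in U_n$ or the gap is at most $4\Lambda_n(x)$. Consequently
\begin{equation}\label{eq:decomp}
\E R_T\le2F\lceil R_*\rceil+8F+4T\,\E\!\int\Lambda\,dP_X+8R_*\sum_{\delta\in\cD}\sum_{n\in\cN}u_n(\delta).
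\end{equation}
The points $(\log_2n,\log_2\delta)$ lie on a translate of $\mathbb Z^2$. So for every integer $p\ge2$ there are $O(p)$ pairs with $p\le r<p+1$, and
\begin{equation}\label{eq:r}
\sum_{n,\delta}r^{-3}\lesssim1 .
\end{equation}
Also $r\lesssim\log T$. Below, $q_\ell$ and $v_\ell$ denote $q$ and $v$ for a block of level $\ell$.

\paragraph{Step 1: wrong eliminations.} We show that $\E\int\Lambda\,dP_X\lesssim R_*/T$. Write $y_{ij}=f_i-f_j$ and
\[
\mathcal X_{ij}=\{x:0<\Delta_l(x)\le Ly_{ij}(x)\text{ for some }l\}.
\]
Suppose $\Lambda(x)>0$. Fewer than $L$ arms are ever removed at $x$, so one removal raises the smallest remaining gap by at least $\Lambda(x)/L$. At that removal a best remaining arm $i$ is beaten by a remaining arm $j$, and $y_{ij}(x)\ge\Lambda(x)/L$. Since $\Lambda(x)$ is itself a positive gap, $x\in\mathcal X_{ij}$. Thus
\begin{equation}\label{eq:loss}
\Lambda(x)\le L\sum_{i\ne j}\sum_{n,\delta}y_{ij}(x)\,\one_{\mathcal X_{ij}}(x)\,\one\{j\text{ beats }i\text{ at }(x,n,\delta)\}.
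\end{equation}

Fix $i,j,n,\delta$, condition on $\cF_n$, and assume $\cG_n$. No block votes outside $S$, so take $x\in S\cap\mathcal X_{ij}$ and put $y=y_{ij}(x)>0$. Apply Theorem~\ref{thm:block}(i) with $H=\{16Vv_\ell(x)\le\delta^2\}$. By Markov's inequality, a block of level $\ell$ votes with probability at most
\[
\frac{\delta^2/16+q_\ell(x)}{(\delta+y)^2}.
\]
Call level $\ell$ \emph{clean} at $x$ if $16q_\ell(x)\le\delta y$. At a clean level this probability is at most $\delta/(16(\delta+y))$. The $2K(\ell+1)$ blocks of a level are independent. So at a clean level, more than half of them vote with probability at most
\[
2^{2K(\ell+1)}\Big(\frac\delta{16(\delta+y)}\Big)^{K(\ell+1)}\le4^{-\ell-1}\Big(\frac\delta{\delta+y}\Big)^K .
\]
If $\ell$ is the first level that is not clean, then $y\le16q_\ell(x)/\delta$. In this case $j$ beats $i$ with probability at most $4^{-\ell}$, because either $\ell=0$ or level $\ell-1$ is clean. If all levels are clean, we use level $\bar\ell$. In every case,
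\[
y\;\Pb_n\big(j\text{ beats }i\text{ at }(x,n,\delta)\big)\le\frac{16}\delta\sum_{\ell\le\bar\ell}4^{-\ell}q_\ell(x)+4^{-\bar\ell}\,y\Big(\frac\delta{\delta+y}\Big)^K .
\]
We integrate this over $S\cap\mathcal X_{ij}$. The first term contributes $\lesssim\lambda_0/\delta$, since $\int q_\ell\,dP_X\lesssim2^\ell\lambda_0$. By (A4), $P_X(\mathcal X_{ij}\cap\{y_{ij}\le u\})\le C_0(Lu)^\nu$. Splitting the range of $y$ dyadically and using $K\ge\nu+2$, the second term contributes
\[
\lesssim4^{-\bar\ell}\sum_{p\ge0}(2^p\delta)^{1+\nu}2^{-pK}\lesssim2^{-\bar\ell}\delta^{1+\nu}\le\lambda_0/\delta .
\]
Now $\lambda_0/\delta=R_*/(Tr^4)$. Summing in \eqref{eq:loss} and using \eqref{eq:r} gives $O(R_*/T)$. The events $\cG_n^c$ add $O(T^{-2}\log^2T)$, which is also $O(R_*/T)$.

\paragraph{Step 2: a recursion for surviving arms.} Fix $\delta$, and let $n,2n\in\cN$. If $x\in U_{2n}$, there are $i,j\in\cA_{2n}(x)$ with $g(x)=f_j(x)-f_i(x)>2\delta$. Both arms survive step 4, so $j$ does not beat $i$ at $(x,n,\delta)$. Hence at some level at least half of the blocks fail to vote.

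A block fails only if $16Vv_\ell(x)>\delta^2$ or $|\hat g(x)-g(x)|>\delta$. On $\cG_n$ this has conditional probability at most $(17V\E_nv_\ell(x)+q_\ell(x))/\delta^2$. By Markov's inequality, at least half of the blocks fail with at most twice this probability.

Sum over pairs and levels, and integrate over $U_n$. Apply Theorem~\ref{thm:block}, where $m+1\ge n/(2K(\ell+1))$ at level $\ell$. Then take expectations, using the concavity of $\Gamma$ in its first argument. The result is
\begin{equation}\label{eq:pi}
\pi_{2n}\lesssim\frac1{n\delta^2}\sum_{\ell\le\bar\ell}(\ell+1)\,\Gamma(\pi_n,\lambda_\ell\vee n^{-1})+\frac1{\delta^2}\sum_{\ell\le\bar\ell}\lambda_\ell+T^{-2}.
\end{equation}
Put $h=n/n_*$ and $d=\delta/\delta_*$. By \eqref{eq:scales} and \eqref{eq:levels},
\begin{equation}\label{eq:norm}
R_*\delta=Nd,\qquad\lambda_0=\frac{\lambda_*d}{r^4},\qquad\pi_n=\frac{\delta_*^\nu u_n}{hd},\qquad\frac{\delta^{2+\nu}}{\lambda_0}=r^4\,\frac Tn\,h\,d^{1+\nu}.
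\end{equation}
The last identity shows that $\bar\ell+1\lesssim r+\log(T/n)$. Therefore, for every fixed $c>0$,
\begin{equation}\label{eq:ladder}
\sum_{\ell\le\bar\ell}(\ell+1)(\lambda_0/\lambda_\ell)^c\lesssim1+(\bar\ell+1)^2(n/T)^{c/2}\lesssim r^2 .
\end{equation}
Similarly, $\sum_{\ell\le\bar\ell}\lambda_\ell\le(\bar\ell+1)\sqrt{T/n}\,\lambda_0\lesssim r(T/n)\lambda_0$. Multiplying \eqref{eq:pi} by $2n\delta/R_*$ now gives
\begin{equation}\label{eq:rec}
u_{2n}\lesssim\frac1{Nd}\sum_{\ell\le\bar\ell}(\ell+1)\,\Gamma(\pi_n,\lambda_\ell\vee n^{-1})+r^{-3}.
\end{equation}

\paragraph{Step 3: solving the recursion.} Leave aside the exceptional case of the theorem for now. We claim that
\begin{equation}\label{eq:claim}
u_{2n}>u_n/2\quad\Longrightarrow\quad u_n\lesssim r^{-3}.
\end{equation}
Assume the hypothesis and write $u=u_n$, which is then positive. If $r^{-3}$ is the larger of the two terms in \eqref{eq:rec}, the claim follows. Otherwise $u$ is at most a constant times the first term. With $\tau=1/\nu$ in regime IV, we then have
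\[
\begin{array}{lll}
\text{(a)}\ \ u\lesssim h\,d^{1+\nu}&\text{in all regimes},&\quad\mathbf v_a=(1,\,1+\nu),\\[2pt]
\text{(b)}\ \ u\lesssim r^{6}d^{-1-1/\theta}&\text{in I, III},&\quad\mathbf v_b=(0,\,-1-1/\theta),\\[2pt]
\text{(c)}\ \ u^\beta\lesssim r^{6+2\beta}h^{-1}d^{-3-\beta}&\text{in II, III, IV},&\quad\mathbf v_c=(-1,\,-3-\beta),\\[2pt]
\text{(d)}\ \ u^\beta\lesssim r^{6+2\beta}h^{-\tau}d^{-2-\beta-\tau}&\text{in IV},&\quad\mathbf v_d=(-\tau,\,-2-\beta-\tau),\\[2pt]
\text{(e)}\ \ 1\le h^{-1}&\text{in I, II},&\quad\mathbf v_e=(-1,\,0).
\end{array}
\]
The vectors on the right record the exponents of $(h,d)$. Inequality (a) is $\pi_n\le C_0(8\delta)^\nu$, and (e) is $n\le T=n_*$. The other three follow from \eqref{eq:id}, \eqref{eq:norm} and \eqref{eq:ladder}, as follows.

For (b), the first term in the definition of $\Gamma$ gives $u\lesssim r^2\lambda_0^{-1/\theta}/(Nd)$. For (c), the second term gives
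\[
u\lesssim\frac{r^2}{Nd}\Big(\frac{\pi_n}{\lambda_0}\Big)^{1/(1+\beta)}=\frac{r^2}d\Big(\frac{r^4u}{hd^2}\Big)^{1/(1+\beta)} .
\]
Raise this to the power $1+\beta$ and divide by $u$. For (d), use $\lambda_\ell\vee n^{-1}\ge\lambda_\ell^\tau n^{\tau-1}$ and $n^{-1}=\lambda_*/h$. The same calculation then has $r^{4\tau}u/(h^\tau d^{1+\tau})$ inside the last bracket.

In each regime, three of the available vectors span $\mathbb R^2$ and have a vanishing linear combination with positive coefficients:
\begin{itemize}
\item[I.] $\mathbf v_a+\mathbf v_e=(0,1+\nu)$ is a negative multiple of $\mathbf v_b$.
\item[II.] $(3+\beta)\mathbf v_a+(1+\nu)\mathbf v_c+(2+\beta-\nu)\mathbf v_e=0$, and $\nu<2+\beta$.
\item[III.] $\mathbf v_a+\mathbf v_c=(0,\nu-2-\beta)$ is a negative multiple of $\mathbf v_b$.
\item[IV.] $\mathbf v_a+\mathbf v_c=(0,\nu-2-\beta)$ is a negative multiple of $\tau\mathbf v_a+\mathbf v_d=(0,-1-\beta)$.
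\end{itemize}
So every nonzero $\mathbf y\in\mathbb R^2$ has a negative inner product with one of the three vectors. By compactness there is a constant $c>0$ such that the smallest of the three inner products is at most $-c\|\mathbf y\|_1$, for all $\mathbf y$. Take $\mathbf y=(\log_2h,\log_2d)$, for which $\|\mathbf y\|_1=r-2$. One of (a)--(e) then gives
\[
u^p\lesssim r^{6+2\beta}2^{-cr}\qquad\text{with }p\in\{0,\beta,1\}.
\]
If $p>0$, this implies $u\lesssim r^{-3}$. If $p=0$, it implies $r\lesssim1$, and then (a) gives $u\lesssim1\lesssim r^{-3}$. This proves \eqref{eq:claim}.

Since $u_{2n}\le2u_n$, the claim shows that $u_{2n}\le u_n/2+O(r^{-3})$ always holds. In the first phase $u_n\le2\delta$. Summing over $n$ gives $\sum_nu_n(\delta)\lesssim\delta+\sum_nr^{-3}$. By \eqref{eq:r}, the double sum in \eqref{eq:decomp} is $O(1)$. Together with Step 1, this gives $\E R_T\lesssim R_*$.

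It remains to treat regime II with $\nu=2+\beta$. There the product of (a) and (c) is $u^{1+\beta}\lesssim r^{6+2\beta}$. So \eqref{eq:claim} holds with $r^6$ in place of $r^{-3}$. There are $O(\log^2T)$ pairs $(n,\delta)$, and the same summation gives $\E R_T\lesssim R_*\log^8T$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Construction.} Use the linear kernel, the basis $\{\be_j\}_j$ and the constant $s_0$ from the proof of Theorem~\ref{thm:greedy}(ii). The noise is $\mathrm N(0,\sigma^2)$. For a small constant $c\in(0,1)$ put
\begin{gather*}
\delta=c\,\delta_*/4,\qquad w=\delta_*^\nu/2,\qquad J=2\lceil N\rceil,\qquad k_0=\lceil Nn_*/T\rceil,\\
b^2=\min\{1,N^{1-\alpha}\delta_*^{-\nu}\},\qquad b'^2=N^{1-\alpha}\le b^2 .
\end{gather*}
In regime I, $b^2=N^{1-\alpha}\delta_*^{-\nu}$, $n_*=T$ and $\delta_*^{2+\nu}=N^{-\theta}$. In the other regimes, $b=1$ and $Nn_*/T=N^{z-\beta}$. Hence in all regimes
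\begin{equation}\label{eq:k0}
1\le Nn_*/T\le N,\qquad k_0\le J/2,\qquad k_0\,\delta_*^2N^\beta/b^2\le2 .
\end{equation}
Draw independently an index $\iota$ uniform on $\{1,\dots,J\}$, a uniform sign $\varsigma$, and a type. The type is \emph{near} with probability $w$ and \emph{far} otherwise. The covariate is
\[
X=s_0\big(\tfrac\delta c\,\be_0+\varsigma b\,\be_\iota\big)\quad\text{(near)},\qquad X=s_0\big(\be_0+\varsigma b'\be_\iota\big)\quad\text{(far)}.
\]
Then $\|X\|^2\le\kappa$, and $\Sigma$ is diagonal. Its eigenvalue at $\be_0$ lies in $[s_0^2/2,s_0^2]$. Its eigenvalues at $\be_1,\dots,\be_J$ lie in $[s_0^2N^{-\alpha}/8,\,s_0^2N^{-\alpha}]$. Since $J+1\le5N$, (A2) holds.

For $A\subseteq\{1,\dots,J\}$ with $|A|\le k_0$, define problem $A$ by $f_i=0$ for $i\ne1$ and
\[
f_1(x)=\frac1{s_0}\Big\langle x,\ -c\,\be_0+\frac{2\delta}b\sum_{j\in A}\be_j\Big\rangle .
\]
By \eqref{eq:k0}, $\|\Sigma^{-\gamma}f_1\|^2\lesssim c^2+k_0\delta^2N^\beta/b^2\lesssim c^2$. So (A3) holds when $c$ is small. At a near covariate, $f_1=-\delta+2\delta\varsigma\one\{\iota\in A\}$. At a far covariate, $f_1\le-c+2\delta\le-c/2$. So every positive gap is at least $\delta$, and positive gaps below $c/2$ occur with probability at most $w$. Thus (A4) holds if $C_0\ge(4/c)^\nu$.

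\paragraph{Comparing two problems.} Fix an algorithm. Let $\mathcal R_j(A)$ be its expected regret in problem $A$ over the rounds with index $\iota=j$. Let $\bar R$ be its largest expected regret over all the problems $A$.

Take $|A|=k_0-1$ and $j\notin A$, and put $A'=A\cup\{j\}$. The means in problems $A$ and $A'$ differ only for arm $1$ at covariates with index $j$, and there by at most $2\delta$. In problem $A$ each such pull costs at least $\delta$. By the chain rule, the Kullback--Leibler divergence of the law of the history under $A$ from that under $A'$ is at most $(2\delta^2/\sigma^2)\,\mathcal R_j(A)/\delta$. By Pinsker's inequality, the total variation distance between these laws is at most $\sqrt{\delta\mathcal R_j(A)}/\sigma$.

Consider the near covariate with index $j$ and positive sign, which has probability $w/(2J)$. Let $p_t\in[0,1]$ be the probability that the algorithm pulls arm $1$ there in round $t$, as a function of the history. Pulling arm $1$ there costs $\delta$ in problem $A$, and pulling any other arm costs $\delta$ in problem $A'$. Hence
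\[
\mathcal R_j(A)+\mathcal R_j(A')\ge\frac{w\delta}{2J}\sum_{t\le T}\big(\E_Ap_t+1-\E_{A'}p_t\big)\ge\frac{Tw\delta}{2J}\Big(1-\frac{\sqrt{\delta\mathcal R_j(A)}}\sigma\Big).
\]

\paragraph{Averaging.} Average this inequality over all such pairs $(A,j)$. Given $A'$, the index $j$ is uniform on $A'$. So the average of $\mathcal R_j(A')$ is at most $\bar R/k_0$. Given $A$, the index $j$ is uniform on more than $J/2$ values. So the average of $\mathcal R_j(A)$ is at most $2\bar R/J\le\bar R/k_0$. By Jensen's inequality,
\[
\frac{2\bar R}{k_0}\ge\frac{Tw\delta}{2J}\Big(1-\frac1\sigma\sqrt{\frac{2\delta\bar R}J}\Big).
\]
Either the bracket is less than $\frac12$ or it is not, and so
\[
\bar R\ge\min\Big\{\frac{\sigma^2J}{8\delta},\ \frac{Tw\delta k_0}{8J}\Big\}\gtrsim\min\Big\{\frac N{\delta_*},\ n_*\delta_*^{1+\nu}\Big\}=R_*=T^\xi .\tag*{\qedsymbol}
\]

\begin{thebibliography}{99}\small
\bibitem[Arya and Sriperumbudur(2023)]{AS} S. Arya and B. K. Sriperumbudur. Kernel $\epsilon$-greedy for multi-armed bandits with covariates. arXiv:2306.17329, 2023.
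\bibitem[Arya et~al.(2026)]{ABS} S. Arya, S. Bhattacharjee and B. K. Sriperumbudur. Kernel single-index bandits: Estimation, inference, and learning. arXiv:2603.18938, 2026.
\bibitem[Audibert and Bubeck(2009)]{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[Audibert and Tsybakov(2007)]{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35, 2007.
\bibitem[Bubeck et~al.(2013)]{BCL} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59, 2013.
\bibitem[Caponnetto and De~Vito(2007)]{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.
\bibitem[Chen et~al.(2021)]{Chen} H. Chen, W. Lu and R. Song. Statistical inference for online decision making: In a contextual bandit setting. \emph{Journal of the American Statistical Association}, 116, 2021.
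\bibitem[Dann et~al.(2022)]{Dann} C. Dann, Y. Mansour, M. Mohri, A. Sekhari and K. Sridharan. Guarantees for epsilon-greedy reinforcement learning with function approximation. In \emph{ICML}, 2022.
\bibitem[Foster and Rakhlin(2020)]{FR} D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020. arXiv:2002.04926.
\bibitem[Foster et~al.(2021)]{FRSX} D. J. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In \emph{COLT}, 2021.
\bibitem[Hu and Simchi-Levi(2026)]{HS} H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
\bibitem[Hu et~al.(2022)]{HKM} Y. Hu, N. Kallus and X. Mao. Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. \emph{Operations Research}, 70, 2022.
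\bibitem[Lepski(1991)]{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35, 1991.
\bibitem[Mourtada and Rosasco(2022)]{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem[Neu et~al.(2024)]{NOV} G. Neu, J. Olkhovskaya and S. Vakili. Adversarial contextual bandits go kernelized. In \emph{ALT}, 2024.
\bibitem[Perchet and Rigollet(2013)]{PR} V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. \emph{Annals of Statistics}, 41, 2013.
\bibitem[Rigollet and Zeevi(2010)]{RZ} P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. In \emph{COLT}, 2010.
\bibitem[Simchi-Levi and Xu(2022)]{SX} D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47, 2022.
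\bibitem[Tropp(2011)]{Tropp} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16, 2011.
\bibitem[Valko et~al.(2013)]{Valko} M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. In \emph{UAI}, 2013.
\bibitem[Zhai et~al.(2024)]{Zhai} R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan and P. Ravikumar. Spectrally transformed kernel regression. In \emph{ICLR}, 2024.
\bibitem[Zhang et~al.(2015)]{ZDW} Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. \emph{Journal of Machine Learning Research}, 16, 2015.
\end{thebibliography}
\end{document}
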